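\documentclass[final,onecolumn]{IEEEtran}

\usepackage[reqno]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EGC}{\mathcal{R}_{\mathrm{EGC}}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Two-Description Rate Region of Exponential and Other Log-Concave Sources under One-Sided Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The complete two-description rate distortion region is determined for the memoryless exponential source under one-sided error distortion, where no reconstruction may exceed the source. At all rates and distortions, it equals the El Gamal--Cover region with time sharing. The same is proved for every log-concave density, including the Laplacian, with variable-length codes when the source is unbounded below. It is also proved for every log-concave distribution on a finite set of consecutive integers. For these discrete sources we obtain an exponential strong converse. When they have at least three letters, we show that the individual rate bounds and the minimum sum rate do not describe the region, in contrast to the quadratic Gaussian case. The converse therefore treats every weighted sum of the two rates. It uses no entropy power inequality. Its main tool is a Hardy-type inequality that tensorizes, which we derive from a concavity property of a consumption and saving problem.
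\end{abstract}

\section{Introduction}

Analog sources are often compressed for networks that lose packets. The basic model for this situation is the two-description problem: each of two messages must give an acceptable reconstruction alone, and the pair must give a better one. The best tradeoff among the two rates and the three distortions is known in few cases.

For finite alphabets, El Gamal and Cover (EGC) \cite{EGC} gave an achievable region. It is tight when there is no excess sum rate \cite{Ahlswede}, and when one side decoder recovers a function of the source \cite{FuYeung}. Zhang and Berger \cite{ZB} enlarged it by adding a common layer. Very recently, Brolin, Chen and Liu \cite{BCL} showed that even the larger region is not tight in general, and they solved a class of list reconstruction problems with a lossless central decoder. Further converses are known for erasure distortion \cite{AhmedWagner} and for the sum rate under symmetric constraints \cite{SongShaoChen}.

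For analog sources, the classical complete solution is that of Ozarow \cite{Ozarow} for the Gaussian source under squared error. It was later extended to more descriptions with individual and central decoders \cite{WangViswanath,Chen}. For other densities under squared error, there are bounds that meet at high resolution \cite{Zamir}. We know of no non-Gaussian density whose region has been found at all rates and distortions under a difference distortion measure.

The exponential source under one-sided error is a natural candidate. Verd\'u \cite{Verdu} showed that its point-to-point theory closely parallels the quadratic Gaussian one. Si, Koyluoglu and Vishwanath \cite{SKV} (see also \cite{SKAV}) expand this source into independent binary digits and code each digit under a one-sided constraint, coming within a constant of the rate distortion function. Their work, which is our starting point, treats the analog source and its digits through the same order constraint. The closest work on several descriptions is that of {\O}stergaard, Erez and Zamir \cite{OEZ}. They combine conditionally independent encodings of an exponential source by taking their maximum, and show that this is asymptotically optimal as the rates tend to zero.

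In this paper, we show that the order constraint makes the two-description problem exactly solvable. With one-sided error at all three decoders, the EGC region with time sharing is the entire region for every memoryless source that has a log-concave density (Theorem~\ref{thm:analog}), or a log-concave distribution on finitely many consecutive integers (Theorem~\ref{thm:discrete}). Rates are measured by entropy, and fixed-length codes suffice for sources that are bounded below. The result covers the exponential source and each of its Bernoulli digits.

Ozarow's region is cut out by two individual bounds and one sum rate bound. We show that this fails for our discrete sources once they have three letters (Theorem~\ref{thm:shape}). The main task is therefore a converse for unequal weights on the two rates. We bound every code by a finite-dimensional program, and then show that, for a log-concave source, the optimizer of this program is an EGC test channel.

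Section II states the problem. Section III solves it for discrete sources, and Section IV passes to analog sources. Section V discusses what remains open. Most proofs are in the appendices.

\section{Background}

\subsection{Multiple Description Problem}

Let $X^n$ consist of i.i.d.\ copies of a real random variable $X$. A code maps $X^n$ to two messages $M_1,M_2$ in countable sets. The encoder may be randomized. Three deterministic decoders produce $\hat X_1^n$ from $M_1$, $\hat X_2^n$ from $M_2$, and $\hat X_0^n$ from $(M_1,M_2)$. Each is judged by the one-sided error distortion of \cite{SKV},
\begin{equation}
d(x^n,\hat x^n)=\begin{cases}\frac1n\sum_{i=1}^n(x_i-\hat x_i),&\text{if }\hat x_i\le x_i\text{ for all }i,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
The region $\cR(X)$ is the closure of the set of $(R_1,R_2,D_1,D_2,D_0)$ for which some code has $H(M_i)\le nR_i$ for $i=1,2$ and $\EE[d(X^n,\hat X_j^n)]\le D_j$ for $j=0,1,2$. A code is \emph{fixed-length} if its encoder is deterministic and $M_i$ takes at most $e^{nR_i}$ values. Logarithms are natural.

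For \emph{weights} $\theta\in(0,1)$ and $\mu_0,\mu_1,\mu_2>0$, define
\begin{equation}
\cL\triangleq R_1+\theta R_2+\mu_1D_1+\theta\mu_2D_2+\theta\mu_0D_0,\qquad \bar\mu\triangleq\mu_1+\theta\mu_2+\theta\mu_0 .
\end{equation}
Every region in this paper is a closed, convex, upward closed subset of $\mathbb{R}_+^5$, and is symmetric under exchanging the indices $1$ and $2$. Such a set is determined by the infima of $\cL$ over it. Indeed, a point of $\mathbb{R}_+^5$ outside it is strictly separated from it by a linear form with nonnegative coefficients. The separation survives a small increase of the coefficients, so they can be taken positive, with the two rate coefficients distinct. Scaling, and exchanging the indices if needed, gives the form $\cL$.

\subsection{El Gamal--Cover Region}

A \emph{test channel} is a conditional law of $(\hat X_0,\hat X_1,\hat X_2)$ given $X$ with $\hat X_j\le X$ almost surely. Let $\EGC(X)$ be the closed convex hull of the tuples that satisfy, for some test channel,
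\begin{align}
R_1&\ge I(X;\hat X_1),\qquad R_2\ge I(X;\hat X_2),\nonumber\\
R_1+R_2&\ge I(X;\hat X_0,\hat X_1,\hat X_2)+I(\hat X_1;\hat X_2),\\
D_j&\ge\EE[X-\hat X_j],\qquad j=0,1,2.\nonumber
\end{align}
For a fixed test channel, $\cL$ is smallest at the corner point
\begin{equation}
R_1=I(X;\hat X_1),\quad R_2=I(X,\hat X_1;\hat X_2)+I(X;\hat X_0|\hat X_1,\hat X_2),\quad D_j=\EE[X-\hat X_j].\label{eq:corner}
\end{equation}

\begin{lemma}[\cite{EGC}, {\cite[Ch.~13]{EGK}}]\label{lem:egc}
If the source and reconstruction alphabets are finite, then $\EGC(X)\subseteq\cR(X)$, and fixed-length codes suffice.
\end{lemma}
\begin{proof}
With probability tending to one, the encoder of \cite[Ch.~13]{EGK} finds three codewords that are jointly typical with $X^n$. A typical tuple contains no combination of letters of probability zero, so it obeys the order constraints. When the encoder fails, let both messages take a reserved value, on which all decoders output the smallest source letter.
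\end{proof}

\section{Discrete Source Coding}

\subsection{Problem Setup}

In this section, $X$ has a positive distribution $P$ on $\cX=\{0,\ldots,m\}$, with $m\ge1$. Reconstructions lie in $\cX$. This loses nothing, since they can be rounded up and clipped. We call $P$ \emph{log-concave} if $P(x)^2\ge P(x-1)P(x+1)$ for $0<x<m$. Every Bernoulli source is log-concave.

Fix the weights. Put $s(x)=e^{-\mu_0x}$ on $\cX$, $s(m+1)=0$, $\nu(x)=s(x)-s(x+1)$, and $\kappa=1-e^{-\mu_0}$. Thus $\nu(x)=\kappa s(x)$ for $x<m$, and $\nu(m)=s(m)$. For a function $Z$ on $\cX$, with $Z(-1)=0$, define
\begin{equation}
(TZ)(y)\triangleq\sum_{x\le y}s(x)\,[Z(x)-Z(x-1)]=\sum_{x<y}\nu(x)Z(x)+s(y)Z(y).\label{eq:T}
\end{equation}
The matrix $T$ has nonnegative entries. It removes an exponential weight from a threshold function:
\begin{equation}
Z(x)=e^{\mu_0t}\ind\{t\le x\}\quad\Longrightarrow\quad(TZ)(y)=\ind\{t\le y\}.\label{eq:threshold}
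\end{equation}
A \emph{plan with start $u$ and budget $B$} is a function $Z\ge0$ with $Z(x)=0$ for $x<u$ and $TZ\le B$. The region will be described by the program
\begin{equation}
\Phi\triangleq\max\ \sum_xP(x)\log\bar Z(x),\qquad \bar Z(x)\triangleq\sum_ua(u)Z_u(x)^\theta.\label{eq:Phi}
\end{equation}
The maximum is over functions $a,b\ge0$ on $\cX$ with
\begin{equation}
\sum_ua(u)e^{-\mu_1u}=\sum_vb(v)e^{-\mu_2v}=1,\label{eq:norm}
\end{equation}
and over plans $Z_u$ with start $u$ and the common budget $B(y)=\sum_{v\le y}b(v)$.

The program is modeled on the dual form of the rate distortion function \cite{Blahut}. Here $a$ and $b$ are tilted laws of the two side reconstructions. The increments of $Z_u$ stand for the tilted law of the central reconstruction when $\hat X_1=u$. The start and the budget express that the central decoder can always output at least $\max(\hat X_1,\hat X_2)$. The program is a relaxation, because plans are allowed to decrease.

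\subsection{Rate Region}

\subsubsection{A single plan}
For positive functions $w,B$ on $\cX$, let
\begin{equation}
V_u(w,B)\triangleq\max\Big\{\sum_xw(x)Z(x)^\theta:\ Z\text{ is a plan with start $u$ and budget }B\Big\},\qquad V_{m+1}\triangleq0.\label{eq:V}
\end{equation}
The objective is strictly concave and has infinite slope at zero. Hence the maximizer is unique, and it is positive for $x\ge u$. From now on $Z_u$ denotes this maximizer, and $C_u\triangleq TZ_u$. It is characterized by multipliers $\lambda_u(y)\ge0$, which vanish unless $y\ge u$ and $C_u(y)=B(y)$, such that
\begin{equation}
w(x)Z_u(x)^{\theta-1}=s(x)\Lambda_u(x)-s(x+1)\Lambda_u(x+1)\quad(x\ge u),\qquad\Lambda_u(x)\triangleq\sum_{y\ge x}\lambda_u(y).\label{eq:KKT}
\end{equation}
This system is triangular, so $\lambda_u$ is unique. Also $\lambda_u(m)>0$, so $C_u(m)=B(m)$. By uniqueness, $Z_u$ and $\lambda_u$ are continuous in $(w,B)$. The envelope theorem then shows that $V_u$ is continuously differentiable, with
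\begin{equation}
\frac{\partial V_u}{\partial w(x)}=Z_u(x)^\theta,\qquad\frac{\partial V_u}{\partial B(y)}=\theta\lambda_u(y),\qquad V_u=\sum_y\lambda_u(y)B(y).\label{eq:envelope}
\end{equation}
With $\omega\triangleq w/\nu$ and $g_u\triangleq\omega Z_u^{\theta-1}$, condition \eqref{eq:KKT} reads $g_u(x)=\Lambda_u(x+1)+\lambda_u(x)s(x)/\nu(x)$. In particular,
\begin{equation}
g_u(x)\ge\Lambda_u(x)\ge\Lambda_u(x+1),\quad\text{with equalities if }\lambda_u(x)=0.\label{eq:euler}
\end{equation}

Problem \eqref{eq:V} is a deterministic consumption and saving problem with power utility and a borrowing constraint; see, e.g., \cite{CarrollKimball}. Comparisons like part (i) of the next lemma are familiar in that setting. Part (ii) is the key to the converse. Let $\cB$ be the set of positive nondecreasing budgets.

\begin{lemma}\label{lem:plan}
Let $w>0$ and $B\in\cB$.
\begin{itemize}
\item[(i)] If $u<u'\le x$, then $Z_u(x)\le Z_{u'}(x)$, $C_u(x)\ge C_{u'}(x)$, and $\lambda_u(x)\ge\lambda_{u'}(x)$.
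\item[(ii)] The difference $\phi_u\triangleq V_u-V_{u+1}$ is positive, and $\log\phi_u$ is jointly concave in $(\log w,\log B)$ on this domain.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

The tangent planes of these concave functions give the following Hardy-type inequality.

\begin{lemma}\label{lem:hardy}
Let $w>0$ and $B\in\cB$. There is a stochastic matrix $K$ on $\cX$ such that, for all $u$ and $y$,
\begin{equation}
\sum_xw(x)Z_u(x)^\theta K(x,y)=\lambda_u(y)B(y).\label{eq:push}
\end{equation}
Moreover, for every $u$, every $\eta:\cX\to\mathbb{R}$, and every nondecreasing $Z\ge0$ that vanishes below $u$,
\begin{equation}
\sum_xw(x)\,e^{(K\eta)(x)}Z(x)^\theta\le\sum_y\lambda_u(y)B(y)^{1-\theta}e^{\eta(y)}\,(TZ)(y)^\theta.\label{eq:hardy}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hardy}.
\end{proof}

The channel $K$ takes the place of the auxiliary noisy observation in Ozarow's converse \cite{Ozarow}. Since $K$ does not depend on $u$, one product channel serves all codewords of the first description.

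\subsubsection{Converse}
We apply Lemma~\ref{lem:hardy} at a maximizer of \eqref{eq:Phi}.

\begin{lemma}\label{lem:stationary}
The maximum in \eqref{eq:Phi} is attained. At any maximizer, $\bar Z>0$, $a(0)>0$ and $B\in\cB$. With $w\triangleq P/\bar Z$, each plan with $a(u)>0$ is the maximizer in \eqref{eq:V}, and
\begin{align}
V_u(w,B)&\le e^{-\mu_1u},&&\text{with equality if }a(u)>0,\label{eq:obst1}\\
\textstyle\sum_ua(u)\Lambda_u(v)&\le e^{-\mu_2v},&&\text{with equality if }b(v)>0.\label{eq:obst2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stationary}.
\end{proof}

\begin{theorem}\label{thm:converse}
For any positive $P$ on $\cX$ and any weights, every point of $\cR(X)$ satisfies $\cL\ge\bar\mu\,\EE[X]-\Phi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\subsubsection{Achievability}
To turn a maximizer into a test channel, we need its plans to have nonnegative increments. This is the only step that uses log-concavity.

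\begin{lemma}\label{lem:monotone}
If $P$ is log-concave, then at any maximizer of \eqref{eq:Phi}, every $Z_u$ with $a(u)>0$ is nondecreasing.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:monotone}.
\end{proof}

\begin{theorem}\label{thm:discrete}
If $P$ is log-concave on $\cX$, then $\cR(X)=\EGC(X)$, and fixed-length codes suffice. For all weights,
\begin{equation}
\min_{\cR(X)}\cL=\bar\mu\,\EE[X]-\Phi.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

\subsection{Consequences}

Let $R(D)$ be the single-description rate distortion function. Let $R_{\rm sum}(D_1,D_2,D_0)$ be the least value of $R_1+R_2$ in $\cR(X)$ at the given distortions. In the quadratic Gaussian problem these two functions describe the region. Here they do not.

\begin{theorem}\label{thm:shape}
If $P$ is log-concave and $m\ge2$, there is a tuple outside $\cR(X)$ that satisfies $R_1\ge R(D_1)$, $R_2\ge R(D_2)$ and $R_1+R_2\ge R_{\rm sum}(D_1,D_2,D_0)$.
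\end{theorem}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

The region also does not grow if a fixed-length code may violate the constraints with any fixed probability below one.

\begin{theorem}\label{thm:strong}
Let $P$ be log-concave on $\cX$, and let $(R_1,R_2,D_1,D_2,D_0)\in\mathbb{R}_+^5\setminus\cR(X)$. There is $c>0$ such that, for all large $n$, every fixed-length code of rates $(R_1,R_2)$ satisfies
$$\Prob\{d(X^n,\hat X_j^n)\le D_j\text{ for }j=0,1,2\}\le e^{-cn}.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

\section{Analog Source Coding}

\subsection{Problem Setup}

Now let $X$ have a log-concave density. Examples are the exponential, Laplacian, Gaussian and uniform densities. If $X$ is unbounded below, no finite codebook gives finite one-sided distortion. This is why rates were defined through entropy.

For a large integer $k$, let $X^{(k)}$ have the law of $\lfloor kX\rfloor/k$ given $-k\le X<k$. The function $x\mapsto\Prob\{x\le X<x+1/k\}$ is a convolution of log-concave functions, so it is log-concave \cite{Prekopa}. After a shift, $kX^{(k)}$ is therefore a log-concave source as in Section III. By Theorem~\ref{thm:discrete}, $\cL$ has the same minimum $\ell_k$ over $\cR(X^{(k)})$ and $\EGC(X^{(k)})$. It is computed from \eqref{eq:Phi} for that integer source, with $\mu_j/k$ in place of $\mu_j$.

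\subsection{Rate Region}

Letting $k$ grow gives the main result.

\begin{theorem}\label{thm:analog}
If $X$ has a log-concave density, then under one-sided error distortion
\begin{equation}
\cR(X)=\EGC(X),
\end{equation}
and $\inf_{\cR(X)}\cL=\lim_{k\to\infty}\ell_k$ for all weights. If $X$ is bounded below, as the exponential source is, fixed-length codes achieve the whole region.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:analog}.
\end{proof}

\section{Discussion}

For two descriptions of a log-concave source under one-sided error, neither a common layer nor any multi-letter construction improves on El Gamal--Cover coding. The parallel between the exponential and Gaussian sources thus extends to this problem. The reason is different, however. Ozarow's proof relies on an extremal property of one distribution, while ours relies mainly on the distortion measure and so covers a whole class of sources.

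The characterization is single-letter, but it is not a closed formula. Theorem~\ref{thm:converse} holds without log-concavity, and it is tight whenever the optimal plans are nondecreasing. We do not know whether the EGC region is tight for every source. Our argument does not cover more than two descriptions, nor the absolute error that \cite{SKV} uses for the Laplacian source. Finally, the achievability proof uses random codes. It would be interesting to learn how closely low-complexity expansion codes can approach the region.

\appendices

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Call a positive function \emph{geometrically convex} if its logarithm is convex in the logarithms of its arguments. As in geometric programming \cite{Boyd}, this property is preserved by sums, products, integrals and maxima. It is also preserved by partial minimization over a set that is convex in logarithmic coordinates.

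The problem $V_y$ involves only coordinates $\ge y$. Accordingly, $B-\sigma$ denotes the budget with the scalar $\sigma$ subtracted from the coordinates in use. Let $S_u(x)=\sum_{t<x}\nu(t)Z_u(t)$. By \eqref{eq:T} and \eqref{eq:KKT}, for $x\ge u$ the restriction of $(Z_u,\lambda_u)$ to coordinates $\ge x$ solves the problem $V_x(w,B-S_u(x))$. We call this the \emph{tail property}.

Let $p_y(B)\triangleq\Lambda_y(y)$, with the dependence on $w$ suppressed. It is homogeneous of degree $\theta-1$ in $B$, and $\frac{d}{d\sigma}V_y(w,B-\sigma)=-\theta p_y(B-\sigma)$.

\emph{Step 1: on $\cB$, the function $p_y$ is nonincreasing in $B$ and geometrically convex in $(w,B)$.}
This is clear for $p_m=\omega(m)(B(m)/s(m))^{\theta-1}$. Let $y<m$, and assume the claim for $y+1$. For $0\le\sigma<B(y)$, put $B^\sigma=(B-\sigma)/(B(y)-\sigma)$. Its coordinates $\ge y$ are nondecreasing in $\sigma$. Hence
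\begin{equation}
(B(y)-\sigma)^{1-\theta}\,p_{y+1}(B-\sigma)=p_{y+1}(B^\sigma)\ \text{ is nonincreasing in }\sigma.\label{eq:scale}
\end{equation}
Describe the first entry of a plan by $c=\nu(y)Z(y)\in(0,\kappa B(y)]$, and set
$$\gamma(c)=\omega(y)\,(c/\nu(y))^{\theta-1},\qquad\rho(c)=\kappa\gamma(c)+(1-\kappa)\,p_{y+1}(B-c).$$
Let $c^*$ be the optimal value of $c$, and let $p^*=p_{y+1}(B-c^*)$. By \eqref{eq:KKT} and the tail property,
\begin{equation}
\lambda_y(y)=\kappa\,[\gamma(c^*)-p^*],\qquad p_y(B)=\rho(c^*).\label{eq:first}
\end{equation}
Thus $\gamma(c^*)\ge p^*$, with equality if $c^*<\kappa B(y)$. We claim that
\begin{equation}
p_y(B)=\min_{0<c\le\kappa B(y)}\ \max\{p_{y+1}(B-c),\ \rho(c)\}.\label{eq:minmax}
\end{equation}
At $c=c^*$ the maximum equals $\rho(c^*)$. If $c>c^*$, then $c^*<\kappa B(y)$, and so $p_{y+1}(B-c)\ge p^*=\rho(c^*)$. If $c<c^*$, then \eqref{eq:scale} and the inequality $r^{\theta-1}\ge1+(1-\theta)(1-r)$ give
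\begin{align*}
\rho(c)&\ge\kappa\gamma(c^*)\Big(\frac{c}{c^*}\Big)^{\theta-1}+(1-\kappa)p^*\Big(\frac{B(y)-c}{B(y)-c^*}\Big)^{\theta-1}\\
&\ge\rho(c^*)+(1-\theta)(c^*-c)\Big[\frac{\kappa\gamma(c^*)}{c^*}-\frac{(1-\kappa)p^*}{B(y)-c^*}\Big].
\end{align*}
The bracket is nonnegative, because $\gamma(c^*)\ge p^*$ and $c^*\le\kappa B(y)$. This proves \eqref{eq:minmax}.

Increasing $B$ enlarges the range in \eqref{eq:minmax} and does not increase either term. So $p_y$ is nonincreasing. Next, for $0<\beta<1$, H\"older's inequality gives
$$B^\beta\tilde B^{1-\beta}-c^\beta\tilde c^{\,1-\beta}\ge(B-c)^\beta(\tilde B-\tilde c)^{1-\beta},$$
where $\beta$ and $1-\beta$ are ordinary coordinatewise powers. Both sides are nondecreasing budgets. By the induction hypothesis, $p_{y+1}(B-c)$ is therefore geometrically convex in $(c,w,B)$. So is $\rho(c)$, and \eqref{eq:minmax} completes the induction.

\emph{Step 2: part (i).}
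Fix $y<m$ and consider the problem $V_y(w,B-\sigma)$ for $0\le\sigma<B(y)$. By \eqref{eq:first}, its optimal $c(\sigma)$ is the largest $c\le\kappa(B(y)-\sigma)$ with $\gamma(c)\ge p_{y+1}(B-\sigma-c)$. Hence $c(\sigma)$ is nonincreasing.

By homogeneity, $c(\sigma)=(B(y)-\sigma)\hat c(\sigma)$, where $\hat c(\sigma)$ is the largest $\hat c\le\kappa$ with $\gamma(\hat c)\ge p_{y+1}(B^\sigma-\hat c)$. Hence $\hat c(\sigma)$ is nondecreasing. It follows that
$$C(\sigma)\triangleq\sigma+c(\sigma)/\kappa=B(y)-(B(y)-\sigma)(1-\hat c(\sigma)/\kappa)$$
is nondecreasing, and so is $\sigma+c(\sigma)=(1-\kappa)\sigma+\kappa C(\sigma)$. The multiplier at $y$ equals
$$\kappa\,(B(y)-\sigma)^{\theta-1}\big[\gamma(\kappa)-p_{y+1}(B^\sigma-\kappa)\big]^+,$$
which is also nondecreasing. For $y=m$, the entry of the plan is $(B(m)-\sigma)/s(m)$ and the constraint is tight. So the entry decreases and the multiplier increases with $\sigma$.

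Now let $u<u'$. We have $S_u(u')\ge0=S_{u'}(u')$. Since $\sigma+c(\sigma)$ is nondecreasing, the tail property gives $S_u(x)\ge S_{u'}(x)$ for all $x\ge u'$. The three comparisons follow by taking $y=x$ and $\sigma=S_u(x),\,S_{u'}(x)$.

\emph{Step 3: part (ii).}
The claim is clear for $\phi_m=w(m)(B(m)/s(m))^\theta$. For $y<m$,
$$\phi_y=\max_{0<c\le\kappa B(y)}\big[w(y)(c/\nu(y))^\theta-J(c)\big],\qquad J(c)\triangleq\theta c\int_0^1p_{y+1}(B-rc)\,dr,$$
because $J(c)=V_{y+1}(w,B)-V_{y+1}(w,B-c)$. Taking $c$ small shows that $\phi_y>0$. By Step 1, $J$ is geometrically convex in $(c,w,B)$. Hence the set of positive $(\phi,c,w,B)$ with
$$B\in\cB,\qquad c\le\kappa B(y),\qquad\phi+J(c)\le w(y)(c/\nu(y))^\theta$$
is convex in logarithmic coordinates. Its projection along $c$ is the hypograph of $\log\phi_y$.

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:hardy}

Set $Z_{m+1}=\lambda_{m+1}=0$, evaluate everything at the given $(w,B)$, and define
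$$A(t,x)=\frac{w(x)\,[Z_t(x)^\theta-Z_{t+1}(x)^\theta]}{\phi_t},\qquad\Gamma(t,y)=\frac{B(y)\,[\lambda_t(y)-\lambda_{t+1}(y)]}{\phi_t}.$$
The rows of both matrices sum to one, by \eqref{eq:V} and \eqref{eq:envelope}. By Lemma~\ref{lem:plan}(i), $\Gamma\ge0$, and $A$ is upper triangular with positive diagonal and nonpositive off-diagonal entries. Hence $A^{-1}\ge0$, and $K\triangleq A^{-1}\Gamma$ is stochastic. Multiplying row $t$ of $AK=\Gamma$ by $\phi_t$ and summing over $t\ge u$ gives \eqref{eq:push}.

For \eqref{eq:hardy}, let $\epsilon>0$, $w'=we^{K\eta}$, $B'=TZ+\epsilon$, and $\beta=\log(B'/B)$. Since $Z$ is nondecreasing, $B'\in\cB$. By \eqref{eq:envelope}, the gradient of $\log\phi_t$ in $(\log w,\log B)$ is $(A(t,\cdot),\theta\Gamma(t,\cdot))$. Lemma~\ref{lem:plan}(ii) and Jensen's inequality therefore give
$$\phi_t(w',B')\le\phi_t\,e^{(AK\eta+\theta\Gamma\beta)(t)}=\phi_t\,e^{(\Gamma(\eta+\theta\beta))(t)}\le\phi_t\sum_y\Gamma(t,y)\,e^{\eta(y)+\theta\beta(y)}.$$
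Sum over $t\ge u$. As $Z$ is a plan with start $u$ and budget $B'$,
$$\sum_xw'(x)Z(x)^\theta\le V_u(w',B')\le\sum_y\lambda_u(y)B(y)^{1-\theta}e^{\eta(y)}B'(y)^\theta.$$
Letting $\epsilon\to0$ finishes the proof.

\section{Proof of Lemma~\ref{lem:stationary}}\label{app:stationary}

The feasible set is compact. The objective is upper semicontinuous and is finite at some point. So a maximizer exists, and it has $\bar Z>0$. Since $\bar Z(0)\le a(0)b(0)^\theta$, we get $a(0)>0$ and $B\in\cB$.

Let $(a',b',(Z'_u))$ be feasible, with $a'=a$ or $b'=b$. Mix $(a,b)$ and $(a',b')$ in the proportions $1-\epsilon$ and $\epsilon$. Mix $Z_u$ and $Z'_u$ in proportion to $(1-\epsilon)a(u)$ and $\epsilon a'(u)$, using the zero plan if both vanish. The result is feasible. By concavity of $z^\theta$, its function $\bar Z$ is at least $(1-\epsilon)\bar Z+\epsilon\bar Z'$. Differentiating at $\epsilon=0$ gives $\sum_xw(x)\bar Z'(x)\le1$. Optimizing the plans $Z_u'$, we obtain
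\begin{equation}
\sum_ua'(u)V_u(w,B')\le1=\sum_ua(u)\sum_xw(x)Z_u(x)^\theta.\label{eq:variation}
\end{equation}
The choice $(a',b')=(a,b)$ shows that $Z_u$ is optimal in \eqref{eq:V} when $a(u)>0$, and that $\sum_ua(u)V_u=1$. Concentrating $a'$ at $u$ gives the inequality in \eqref{eq:obst1}. Equality on the support of $a$ then follows from \eqref{eq:norm}.

Put $\bar\Lambda=\sum_ua(u)\Lambda_u$. By \eqref{eq:envelope}, $\sum_vb(v)\bar\Lambda(v)=\sum_ua(u)V_u=1$. Take $a'=a$, and move $b'$ from $b$ toward the mass $e^{\mu_2v}$ at $v$. The left side of \eqref{eq:variation} has derivative $\theta[e^{\mu_2v}\bar\Lambda(v)-1]$, which must be nonpositive. This is the inequality in \eqref{eq:obst2}. Equality on the support of $b$ again follows from \eqref{eq:norm}.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Take $a,B,\bar Z,w$ from Lemma~\ref{lem:stationary} and $K$ from Lemma~\ref{lem:hardy}. Bold letters denote elements of $\cX^n$, ordered coordinatewise, and $|\mathbf{x}|=\sum_ix_i$.

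Let the decoders output $\mathbf{u}_j$, $\mathbf{v}_k$ and $\mathbf{t}_{jk}$ on the messages $(j,k)$. Replace $\mathbf{t}_{jk}$ by the coordinatewise maximum of the three outputs. Whenever all three lie below the source, so does their maximum, and the central distortion does not increase. Thus we may assume $\mathbf{t}_{jk}\ge\mathbf{u}_j,\mathbf{v}_k$ for all $j,k$.

Let $q_1,q_2$ be any distributions on the message sets such that $\mathbf{v}_k=\mathbf{0}$ for some $k$ with $q_2(k)>0$. Define
\begin{align*}
\hat B(\mathbf{y})&=\sum_kq_2(k)\,e^{\mu_2|\mathbf{v}_k|}\,\ind\{\mathbf{v}_k\le\mathbf{y}\},\\
\hat Z_j(\mathbf{x})&=\sum_kq_2(k)\,e^{\mu_2|\mathbf{v}_k|+\mu_0|\mathbf{t}_{jk}|}\,\ind\{\mathbf{t}_{jk}\le\mathbf{x}\},\\
\hat Z(\mathbf{x})&=\sum_jq_1(j)\,e^{\mu_1|\mathbf{u}_j|}\,\hat Z_j(\mathbf{x})^\theta.
\end{align*}
Then $\hat B>0$. Each $\hat Z_j$ is nondecreasing and vanishes unless $\mathbf{x}\ge\mathbf{u}_j$. By \eqref{eq:threshold}, $T^{\otimes n}\hat Z_j\le\hat B$. Keeping one term of each sum shows that, whenever $\mathbf{t}_{jk}\le\mathbf{x}$,
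\begin{equation}
\log\hat Z(\mathbf{x})\ge\log q_1(j)+\theta\log q_2(k)+\mu_1|\mathbf{u}_j|+\theta\mu_2|\mathbf{v}_k|+\theta\mu_0|\mathbf{t}_{jk}|.\label{eq:oneterm}
\end{equation}

Set $\eta=\theta\log(B^{\otimes n}/\hat B)$ and $\xi=K^{\otimes n}\eta$. Apply \eqref{eq:hardy} in one coordinate at a time, with the others held fixed. This is allowed because applying $T$ in one coordinate preserves nonnegativity, and preserves monotonicity and the support condition in the other coordinates. We obtain
\begin{align*}
\sum_{\mathbf{x}}w^{\otimes n}(\mathbf{x})\,e^{\xi(\mathbf{x})}\hat Z_j(\mathbf{x})^\theta
&\le\sum_{\mathbf{y}}\prod_i\big[\lambda_{u_{j,i}}(y_i)B(y_i)^{1-\theta}\big]\,e^{\eta(\mathbf{y})}\hat B(\mathbf{y})^\theta\\
&=\prod_iV_{u_{j,i}}\le e^{-\mu_1|\mathbf{u}_j|},
\end{align*}
by \eqref{eq:envelope} and \eqref{eq:obst1}. Multiply by $q_1(j)e^{\mu_1|\mathbf{u}_j|}$ and sum over $j$. Since $w=P/\bar Z$,
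\begin{equation}
\EE\Big[e^{\xi(X^n)}\,\frac{\hat Z(X^n)}{\bar Z^{\otimes n}(X^n)}\Big]\le1.\label{eq:exp1}
\end{equation}

Next, \eqref{eq:push} gives $\sum_xP(x)K(x,y)=\bar\lambda(y)B(y)$, where $\bar\lambda=\sum_ua(u)\lambda_u$. Jensen's inequality gives $e^{-\xi/\theta}\le K^{\otimes n}(\hat B/B^{\otimes n})$. Therefore, by \eqref{eq:obst2},
\begin{equation}
\EE\big[e^{-\xi(X^n)/\theta}\big]\le\sum_{\mathbf{y}}\bar\lambda^{\otimes n}(\mathbf{y})\hat B(\mathbf{y})=\sum_kq_2(k)\prod_ie^{\mu_2v_{k,i}}\bar\Lambda(v_{k,i})\le1.\label{eq:exp2}
\end{equation}
Applying Jensen's inequality to \eqref{eq:exp1} and \eqref{eq:exp2} yields
$$\EE[\log\hat Z(X^n)]\le n\Phi-\EE[\xi(X^n)]\le n\Phi.$$

For a code with finite distortions, take $q_i$ to be the law of $M_i$. This choice is admissible, since $X^n=\mathbf{0}$ has positive probability. Take the expectation of \eqref{eq:oneterm} at $(\mathbf{x},j,k)=(X^n,M_1,M_2)$. The result is $n\Phi\ge n\bar\mu\,\EE[X]-n\cL$, as claimed.

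\section{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}

Use the notation of Lemma~\ref{lem:stationary}. The function $F\triangleq P/\nu=\omega\bar Z$ is log-concave. Indeed, it equals $P(x)e^{\mu_0x}/\kappa$, except that its last value is reduced by the factor $\kappa$.

Suppose that $Z_{u_0}(v)<Z_{u_0}(v-1)$ for some $u_0$ with $a(u_0)>0$, and choose the pair with $v$ as large as possible. Then $u_0<v$, and every $Z_u$ with $a(u)>0$ is nondecreasing on $[v,m]$.

For any $u$ with $Z_u(v)<Z_u(v-1)$, \eqref{eq:T} gives $C_u(v)<C_u(v-1)\le B(v-1)$. Hence $\lambda_u(v)=0$, and \eqref{eq:euler} gives
\begin{equation}
g_u(v)=\Lambda_u(v)\le g_u(v-1).\label{eq:descent}
\end{equation}
For $u=u_0$ this shows that $v<m$ and
\begin{equation}
\omega(v)<\omega(v-1).\label{eq:omega}
\end{equation}
Conversely, if $u<v$ and $\lambda_u(v-1)=0$, then $g_u(v-1)=\Lambda_u(v)\le g_u(v)$, and \eqref{eq:omega} forces $Z_u(v)<Z_u(v-1)$. Therefore, for $u<v$,
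\begin{equation}
Z_u(v)\ge Z_u(v-1)\quad\Longrightarrow\quad C_u(v-1)=B(v-1).\label{eq:rise}
\end{equation}

We first show that $a(v)=0$. We then compare two moments of the plans at $v-1$, at $v$, and at a later level $t$. Log-concavity of $F$ controls one moment and \eqref{eq:obst2} controls the other. The two bounds turn out to be incompatible.

\emph{Step 1: $a(v)=0$.}
Suppose $a(v)>0$. Put $z=Z_v(v)$. Put $\Delta(x)=Z_v(x)-z\ge0$ for $x\ge v$, and $\Delta(v-1)=0$. By Lemma~\ref{lem:plan}(i), $s(v)z=C_v(v)\le C_{u_0}(v)<B(v-1)$. So $\lambda_v(v)=0$, and summing \eqref{eq:KKT} gives
\begin{equation}
\sum_{x>v}w(x)(z+\Delta(x))^{\theta-1}=s(v+1)\,\omega(v)\,z^{\theta-1}.\label{eq:balance}
\end{equation}
For $\zeta>0$, let
$$\Psi(\zeta)=\sum_{x>v}w(x)(\zeta+\Delta(x))^\theta-s(v+1)\,\omega(v)\,\zeta^\theta.$$
The function $\zeta^{1-\theta}\Psi'(\zeta)$ is nondecreasing, and it vanishes at $z$ by \eqref{eq:balance}. So $z$ minimizes $\Psi$. Also $\Psi(z)\ge0$, by \eqref{eq:balance} and $\Delta\ge0$.

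For $j\in\{v-1,v,v+1\}$, let $z_j=zs(v)/s(j)$, and consider $(z_j+\Delta(x))\ind\{x\ge j\}$. Its image under $T$ equals $C_v(\max(y,v))$ at each $y\ge j$. So it is a plan with start $j$ and budget $B$. Evaluating it gives
$$V_j\ge\omega(v)s(j)z_j^\theta+\Psi(z_j)\ge\omega(v)s(v)z^\theta e^{-(1-\theta)\mu_0(j-v)}+\Psi(z).$$
Equality holds throughout for $j=v$. The first inequality is strict for $j=v-1$, by \eqref{eq:omega}. The Cauchy--Schwarz inequality now gives $V_{v-1}V_{v+1}>V_v^2$. This contradicts \eqref{eq:obst1}, which holds with equality at $v$.

\emph{Step 2: the moment of order $\theta$.}
Let $\cO=\{u<v:a(u)>0\}$ and $u^*=\max\cO$. For $x\ge v-1$, put
$$N_\alpha(x)=\sum_{u\in\cO}a(u)Z_u(x)^\alpha.$$
By Lemma~\ref{lem:plan}(i), $C_{u^*}(v)\le C_{u_0}(v)<B(v)$. Let $t$ be the first level above $v$ with $C_{u^*}(t)=B(t)$. It exists because $m$ is such a level. By Lemma~\ref{lem:plan}(i) again,
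\begin{equation}
C_u(t)=B(t)\quad\text{for all }u\in\cO.\label{eq:tight}
\end{equation}
Since $\lambda_{u^*}$ vanishes on $[v,t)$,
\begin{equation}
\omega(v)Z_{u^*}(v)^{\theta-1}=\Lambda_{u^*}(t)\le\omega(t)Z_{u^*}(t)^{\theta-1}.\label{eq:flat}
\end{equation}
As $Z_{u^*}(t)\ge Z_{u^*}(v)$, this gives $\omega(t)\ge\omega(v)$. Together with Step 1 and \eqref{eq:omega}, we have
$$F(t)\ge\omega(v)N_\theta(t),\qquad F(v)=\omega(v)N_\theta(v),\qquad F(v-1)>\omega(v)N_\theta(v-1).$$
Put $\tau=t-v$. Log-concavity gives $F(t)/F(v)\le(F(v)/F(v-1))^\tau$, and so
\begin{equation}
\frac{N_\theta(t)}{N_\theta(v)}\Big(\frac{N_\theta(v-1)}{N_\theta(v)}\Big)^\tau<1.\label{eq:momentA}
\end{equation}
The first factor is at least one. Hence some $u\in\cO$ has $Z_u(v)>Z_u(v-1)$. For this $u$, \eqref{eq:rise} gives $B(v)\ge C_u(v)>C_u(v-1)=B(v-1)$. Thus $b(v)>0$.

\emph{Step 3: the moment of order $\theta-1$.}
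For $u>v$, Lemma~\ref{lem:plan}(i) shows that $\lambda_u(y)=0$ for all $y<t$. So $\sum_{u>v}a(u)\Lambda_u(x)$ equals a constant $c_0\ge0$ for $x\le t$, and is at most $c_0$ afterwards. For $x\ge v-1$, put
$$G(x)=\sum_{y\ge x}w(y)N_{\theta-1}(y)=s(x)\sum_{u\in\cO}a(u)\Lambda_u(x),\qquad\hat G(x)=e^{-\mu_0x}(e^{-\mu_2x}-c_0).$$
By \eqref{eq:obst2} and Step 1, $G\le\hat G$ on $[v-1,t]$, and $G(x)\ge\hat G(x)$ whenever $b(x)>0$. In particular $G(v)=\hat G(v)$. Write $\hat G(x)-\hat G(x+1)=\kappa e^{-\mu_0x}h(x)$, where
$$h(x)=c_1e^{-\mu_2x}-c_0,\qquad c_1=(1-e^{-\mu_0-\mu_2})/\kappa>1.$$
Taking differences on each side of $v$ gives
\begin{equation}
\omega(v-1)N_{\theta-1}(v-1)\le h(v-1),\qquad\omega(v)N_{\theta-1}(v)\ge h(v).\label{eq:h1}
\end{equation}

Let $t'$ be the first level above $t$ with $b(t')>0$, or $t'=m+1$ if there is none. On $[t,t')$ the budget is constant, and each $C_u$ with $u\in\cO$ is nondecreasing. By \eqref{eq:tight}, these $C_u$ are constant there, and hence so are the $Z_u$. With $W=\sum_{t\le x<t'}w(x)$, it follows that
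$$W\,N_{\theta-1}(t)=G(t)-G(t')\le h(t)\,[s(t)-s(t')].$$
If $t'\le m$, the inequality holds because $G(t)-G(t')\le\hat G(t)-\hat G(t')$ and $h$ decreases. If $t'=m+1$, it holds because $G(t)\le\hat G(t)\le s(t)h(t)$. On the other hand, \eqref{eq:KKT} and \eqref{eq:flat} give
$$W\,Z_{u^*}(t)^{\theta-1}=s(t)\Lambda_{u^*}(t)-s(t')\Lambda_{u^*}(t')\ge[s(t)-s(t')]\,\omega(v)Z_{u^*}(v)^{\theta-1}.$$
So $W\ge\omega(v)[s(t)-s(t')]$, and therefore
\begin{equation}
\omega(v)N_{\theta-1}(t)\le h(t).\label{eq:h2}
\end{equation}
In particular $h$ is positive on $[v-1,t]$. It is log-concave there, because $c_0\ge0$. Combining this with \eqref{eq:h1} and \eqref{eq:h2},
\begin{equation}
\frac{N_{\theta-1}(t)}{N_{\theta-1}(v)}\Big(\frac{\sum_{u\in\cO}a(u)g_u(v-1)}{\sum_{u\in\cO}a(u)g_u(v)}\Big)^\tau\le\frac{h(t)}{h(v)}\Big(\frac{h(v-1)}{h(v)}\Big)^\tau\le1.\label{eq:momentB}
\end{equation}

\emph{Step 4: the contradiction.}
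For $u\in\cO$, set
$$\zeta_u=Z_u(v),\qquad L_u=\Big[\log\frac{\zeta_u}{Z_u(v-1)}\Big]^+,\qquad L'_u=\log\frac{Z_u(t)}{\zeta_u}.$$
We have $Z_u(v-1)\ge e^{-L_u}\zeta_u$ and $g_u(v-1)\ge e^{(1-\theta)L_u}g_u(v)$. The latter follows from \eqref{eq:descent} if $Z_u(v)<Z_u(v-1)$, and from \eqref{eq:omega} otherwise. Let $\langle\cdot\rangle_\alpha$ denote the average over $\cO$ with weights proportional to $a(u)\zeta_u^\alpha$. Then \eqref{eq:momentA} and \eqref{eq:momentB} imply
$$\langle e^{\theta L'}\rangle_\theta\,\langle e^{-\theta L}\rangle_\theta^\tau<1,\qquad\langle e^{-(1-\theta)L'}\rangle_{\theta-1}\,\langle e^{(1-\theta)L}\rangle_{\theta-1}^\tau\le1.$$
By Jensen's inequality,
\begin{equation}
\langle L'-\tau L\rangle_\theta<0\le\langle L'-\tau L\rangle_{\theta-1}.\label{eq:signs}
\end{equation}

We now use three monotonicity facts on $\cO$, all from Lemma~\ref{lem:plan}(i).
\begin{itemize}
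\item $\zeta_u$ is nondecreasing in $u$.
\item $\delta'_u\triangleq Z_u(t)-\zeta_u\ge0$ is nondecreasing in $u$. Indeed, \eqref{eq:T} and \eqref{eq:tight} give
$$\delta'_u=e^{\mu_0t}B(t)-e^{\mu_0(v+1)}C_u(v)-\sum_{v<y<t}\big(e^{\mu_0(y+1)}-e^{\mu_0y}\big)C_u(y).$$
\item $\delta_u\triangleq[\zeta_u-Z_u(v-1)]^+$ is nonincreasing in $u$. Indeed, if $u<u'$ and $\delta_{u'}>0$, then \eqref{eq:rise} gives $C_u(v-1)=C_{u'}(v-1)=B(v-1)$, while $C_u(v)\ge C_{u'}(v)$.
\end{itemize}
The function $\zeta\log(1+\delta'/\zeta)$ is nondecreasing in both arguments. The function $-\zeta\log(1-\delta/\zeta)$ is nondecreasing in $\delta$ and nonincreasing in $\zeta$. Hence $\zeta_u(L'_u-\tau L_u)$ is nondecreasing in $u$. So $L'_u-\tau L_u$ changes sign at most once, from negative to nonnegative. There is therefore $\zeta^*>0$ with $(\zeta_u-\zeta^*)(L'_u-\tau L_u)\ge0$ on $\cO$. It follows that
$$\sum_{u\in\cO}a(u)\zeta_u^\theta(L'_u-\tau L_u)\ge\zeta^*\sum_{u\in\cO}a(u)\zeta_u^{\theta-1}(L'_u-\tau L_u),$$
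which contradicts \eqref{eq:signs}.

\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}

Take a maximizer of \eqref{eq:Phi}, and let $a(u)>0$. By Lemma~\ref{lem:monotone}, $c_u(t)=s(t)[Z_u(t)-Z_u(t-1)]$ is a nonnegative measure on $\{u,\ldots,m\}$. Its distribution function is $C_u\le B$, and its total mass is $B(m)$. The quantile coupling of $b$ and $c_u$ therefore gives a kernel $r(t|u,v)$, supported on $t\ge\max(u,v)$, with $\sum_vb(v)r(t|u,v)=c_u(t)$. Define a test channel, with $(\hat X_1,\hat X_2,\hat X_0)=(u,v,t)$, by
\begin{equation}
Q(u|x)=\frac{a(u)Z_u(x)^\theta}{\bar Z(x)},\qquad Q(v,t|u,x)=\frac{b(v)\,r(t|u,v)\,e^{\mu_0t}\,\ind\{t\le x\}}{Z_u(x)}.\label{eq:channel}
\end{equation}
The second expression sums to one, because $\sum_{t\le x}e^{\mu_0t}c_u(t)=Z_u(x)$.

By \eqref{eq:norm}, $q_1(u)=a(u)e^{-\mu_1u}$ and $q_2(v)=b(v)e^{-\mu_2v}$ are distributions. Since relative entropy is nonnegative, the corner point \eqref{eq:corner} satisfies
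\begin{align*}
R_1&\le\EE\Big[\log\frac{Q(\hat X_1|X)}{q_1(\hat X_1)}\Big]=\EE\big[\mu_1\hat X_1+\theta\log Z_{\hat X_1}(X)-\log\bar Z(X)\big],\\
R_2&\le\EE\Big[\log\frac{Q(\hat X_2,\hat X_0|\hat X_1,X)}{q_2(\hat X_2)\,r(\hat X_0|\hat X_1,\hat X_2)}\Big]=\EE\big[\mu_2\hat X_2+\mu_0\hat X_0-\log Z_{\hat X_1}(X)\big].
\end{align*}
Hence $\cL\le\bar\mu\,\EE[X]-\Phi$ at this point of $\EGC(X)$. By Lemma~\ref{lem:egc} and Theorem~\ref{thm:converse}, this value is the minimum of $\cL$ over both regions. The weights were arbitrary, so the regions coincide.

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

Fix $\theta\in(0,1)$ and $\mu_0>0$, and take $\mu_1=\theta\mu_2=2H(X)/\min_xP(x)$. Consider the minimizer of $\cL$ given by \eqref{eq:channel}. Sending the source losslessly in both descriptions shows that it has $\cL<2H(X)$. If $a(x)=0$ then $D_1\ge P(x)$, and if $b(x)=0$ then $D_2\ge P(x)$. Either would give $\cL\ge2H(X)$. So $a$ and $b$ are positive.

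Suppose that $R_1=I(X;\hat X_1)$ equals $R(D_1)$. For distinct $x,x'\ge1$, perturb the law of $(X,\hat X_1)$ by adding $\epsilon$ at $(x,0),(x',1)$ and subtracting $\epsilon$ at $(x,1),(x',0)$. Both marginals are unchanged, and hence so is the distortion. The derivative of the mutual information must then vanish. This means that $Z_0=\rho Z_1$ on $\{1,\ldots,m\}$ for a constant $\rho$. On this set, \eqref{eq:T} and \eqref{eq:KKT} give
$$C_0=\nu(0)Z_0(0)+\rho\,C_1,\qquad\lambda_0=\rho^{\theta-1}\lambda_1.$$
By \eqref{eq:obst2}, $a(0)\lambda_0(1)+a(1)\lambda_1(1)=e^{-\mu_2}-e^{-2\mu_2}>0$. So both multipliers are positive, and $C_0=C_1=B$ at level $1$ as well as at level $m$. Hence
$$(1-\rho)B(1)=\nu(0)Z_0(0)=(1-\rho)B(m).$$
The middle term is positive, so $B(1)=B(m)$. This contradicts $b(2)>0$.

Thus $R_1>R(D_1)$. For small $\epsilon>0$, the rates $(R_1-\epsilon,R_2+\epsilon)$ satisfy the three stated bounds at the same distortions. They give a smaller value of $\cL$, so they are not achievable.

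\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

By Theorem~\ref{thm:discrete}, after exchanging the descriptions if needed, there are weights and $\delta>0$ for which the given tuple has $\cL=\bar\mu\,\EE[X]-\Phi-4\delta$. Add one value of $M_2$ that is decoded to $\mathbf{0}$, and take $q_1,q_2$ uniform in Appendix~\ref{app:converse}. Inequalities \eqref{eq:exp1} and \eqref{eq:exp2} involve only the decoders, so they remain valid. By Markov's inequality, except with probability $2e^{-n\delta}$,
$$\log\hat Z(X^n)\le\sum_i\log\bar Z(X_i)+2n\delta.$$
When the three distortion constraints are met, \eqref{eq:oneterm} gives $\log\hat Z(X^n)\ge\bar\mu\sum_iX_i-n\cL-\log2$. The two bounds together imply
$$\sum_i\big[\bar\mu X_i-\log\bar Z(X_i)\big]\le n(\cL+2\delta)+\log2.$$
The summands are bounded and i.i.d.\ with mean $\cL+4\delta$. By Hoeffding's inequality, this event has exponentially small probability.

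\section{Proof of Theorem~\ref{thm:analog}}\label{app:analog}

Let $\ell$ and $\ell_E$ be the infima of $\cL$ over $\cR(X)$ and $\EGC(X)$. By \eqref{eq:corner}, $\ell_E$ is the infimum over test channels of
\begin{equation}
(1-\theta)I(X;\hat X_1)+\theta I(X;\hat X_0,\hat X_1,\hat X_2)+\theta I(\hat X_1;\hat X_2)+\mu_1D_1+\theta\mu_2D_2+\theta\mu_0D_0,\label{eq:cost}
\end{equation}
with $D_j=\EE[X-\hat X_j]$. Call $[-k,k)$ the window, and let $\epsilon_k$ be the probability that $X$ falls outside it. Let $Y_k$ be a fixed symbol when $X$ is in the window, and $\lfloor X\rfloor$ otherwise. A log-concave density has finite moments, so $H(\lfloor X\rfloor)<\infty$ and $H(Y_k)\to0$.

\emph{Lower bounds.}
Round each reconstruction down to a multiple of $1/k$, and clip it to the range of $X^{(k)}$. For a sample in the window, the result is at most $\lfloor kX\rfloor/k$. Its error relative to $\lfloor kX\rfloor/k$ exceeds the original error by at most $1/k$.

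Given a code for $X$, condition on the set of positions whose samples lie in the window. On these positions, the rounded code is a code for $X^{(k)}$ with a randomized encoder. Conditioning does not increase the message entropies on average, and the errors at the other positions are nonnegative. Averaging over the set gives
$$\ell\ge(1-\epsilon_k)(\ell_k-\bar\mu/k).$$

Given a test channel for $X$, let $E$ be the indicator of the window. We have $I(X;\cdot)\ge I(X;\cdot|E)$ and $I(\hat X_1;\hat X_2)\ge I(\hat X_1;\hat X_2|E)-H(E)$, with $H(E)\le H(Y_k)$. Keep only the terms with $E=1$ in \eqref{eq:cost}, round, and apply the data processing inequality. This gives
$$\ell_E\ge(1-\epsilon_k)(\ell_k-\bar\mu/k)-H(Y_k).$$

\emph{Upper bounds.}
We claim that both $\ell$ and $\ell_E$ are at most
\begin{equation}
\ell_k+2H(Y_k)+\bar\mu\,(1/k+\epsilon_k).\label{eq:upper}
\end{equation}
For $\ell_E$, use an optimal test channel for $X^{(k)}$ inside the window, and set all reconstructions to $\lfloor X\rfloor$ outside. Each reconstruction then determines $Y_k$. So each mutual information in \eqref{eq:cost} equals $H(Y_k)$ plus $1-\epsilon_k$ times its value for $X^{(k)}$. This gives \eqref{eq:upper}.

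For $\ell$, take a nearly optimal fixed-length code for $X^{(k)}$, of some length $N$. Put $Y_k^n$ in both descriptions, and reconstruct the samples outside the window by their integer parts. Apply the code to the quantized samples inside the window, $N$ at a time. Reconstruct the fewer than $N$ remaining samples by $-k$. Letting $n\to\infty$ gives \eqref{eq:upper}.

Suppose that $X\ge x_{\min}$. Then $Y_k^n$ can instead be sent as an index into its typical set, at a fixed rate arbitrarily close to $H(Y_k)$. If $Y_k^n$ is atypical, both messages take a reserved value and all decoders output $x_{\min}$. This event has vanishing probability. Since $\EE[X^2]<\infty$, its contribution to the distortions vanishes by the Cauchy--Schwarz inequality. So \eqref{eq:upper} also holds for fixed-length codes.

\emph{Conclusion.}
By \eqref{eq:upper}, $\ell$ is finite. The first lower bound then shows that $\ell_k$ is bounded. Letting $k\to\infty$ gives $\ell=\ell_E=\lim_k\ell_k$. When $X$ is bounded below, the fixed-length region has the same infimum. The weights were arbitrary, so the regions coincide.

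\end{document}
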